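\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}

\newcommand{\one}{{\bf 1}}
\newcommand{\bbr}{\mathbb R}
\newcommand{\bbz}{\mathbb Z}
\newcommand{\bbt}{\mathbb T}
\newcommand{\vep}{\varepsilon}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\nur}{\nu_{\rm r}}
\newcommand{\nut}{\nu_{\rm t}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\im}{Im}
\numberwithin{equation}{section}

\begin{document}

\title[Wigner matrices with stationary Gaussian entries]{Existence and non-existence of the limiting spectral distribution for Wigner matrices with stationary Gaussian entries}
\author{Claude}
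\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the symmetric random matrix whose upper triangle is read from a centered stationary Gaussian field, allowing the spectral measure of the field to have a singular continuous part. We show that a limiting spectral distribution exists almost surely whenever the spectral measure gives no mass to purely unrectifiable sets of finite length. No decay or symmetry of the covariance is needed. If, in addition, the marginals of the spectral measure have bounded densities, the moments of the limit are given by a formula in which curves carrying spectral mass enter through their slopes. It follows that the limit exists for every centered stationary Gaussian field on the plane with continuous covariance, sampled along almost any rotation of the lattice. We also construct a field for which there is no limit, and show that $p$-summability of the covariance guarantees a limit if and only if $p\le4$.
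\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The empirical spectral distribution (ESD) of a suitably scaled symmetric matrix with independent standard Gaussian entries converges to the Wigner semicircle law (WSL); see \citet{wig}. Correlations between the entries can change the limiting spectral distribution (LSD). \citet{KP} studied Gaussian entries with summable correlations, and \citet{AZ} studied dependence of finite range. \citet{CHS1} filled the upper triangle with a stationary Gaussian field. They proved that the ESD converges in probability if the covariance is absolutely summable and symmetric in its two arguments, and they computed the limiting moments.

Later work replaced summability by conditions on the spectral measure of the field. \citet{PP} obtained almost sure convergence when the covariance is symmetric and a spectral density exists. By the universality theorem of \citet{BMP}, their result also covers functions of i.i.d.\ variables. For the matrix with entries $Z_{i,j}+Z_{j,i}$, \citet{CHS2} allowed any spectral measure without a singular continuous part, and found that the limit depends only on the density. They noted that Toeplitz matrices behave differently, and left the role of the singular continuous part open.

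There are general tools for correlated matrices, notably the matrix Dyson equation \citep{AEK} and the intrinsic freeness estimates of \citet{BBH}. They apply when the limit is of operator-valued semicircular type. Outside that regime, the results for stationary fields that we know of concern special patterns, in which the singular part of the spectral measure lies on straight lines. These include the Toeplitz and Hankel matrices of \citet{BDJ} and \citet{HM}, and the variants in \citet{FL}, \citet{SMTW} and \citet{Mau}.

\subsection*{Motivation}
Each of the following centered stationary Gaussian fields $(Z_{i,j})$ has a singular spectral measure.

\noindent{\bf Example 1.} The random plane wave has covariance
$E[Z_{0,0}Z_{u,v}]=J_0(a\sqrt{u^2+v^2})$, where $a>0$ and $J_0$ is the Bessel function.

\noindent{\bf Example 2.} Take $Z_{i,j}=G_{ai-bj}$, where $a,b$ are non-zero integers and $(G_k)$ is any centered stationary Gaussian sequence.

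\noindent{\bf Example 3.} Let $(a_k,b_k)$, $k\ge1$, be i.i.d.\ pairs of fair binary digits with $P(a_k=b_k)=p\in(1/2,1)$. Take the law of $(\sum a_k2^{-k},\sum b_k2^{-k})$ as the spectral measure.

We shall see in Section \ref{sec:examples} that the LSD exists in all three cases. It has unbounded support in the first and is the WSL in the third. One might therefore expect every stationary Gaussian field to have an LSD. This is false, and the obstruction is geometric.

\subsection*{Outline of our contribution}
Throughout, $(Z_{i,j}:i,j\in\bbz)$ is a real centered stationary Gaussian field,
\[
A_n:=\bigl(Z_{i\wedge j,i\vee j}\bigr)_{1\le i,j\le n},
\]
and $\mu_n$ is the ESD of $A_n/\sqrt n$. Section \ref{sec:main} states the main result, Theorem \ref{t:main}. It gives almost sure convergence of $\mu_n$ under an assumption that can fail only if the spectral measure charges a purely unrectifiable set of finite length. Theorem \ref{t:counter} shows that some assumption is needed.

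Section \ref{sec:networks} evaluates the integrals that arise from Wick's formula, and Section \ref{sec:proof} proves Theorem \ref{t:main}. Section \ref{sec:stieltjes} treats the case in which curves do not contribute, and recovers the known equation for the Stieltjes transform. Section \ref{sec:failure} shows that a contribution from curves makes the support unbounded, and proves Theorem \ref{t:counter}. Section \ref{sec:examples} verifies the assumption in special cases, including all isotropic fields on the plane with continuous covariance. Section \ref{sec:ext} extends the main result to other matrix shapes, among them that of \citet{CHS2}.

\section{The main result}\label{sec:main}

Put $\bbt:=\bbr/\bbz$ and $\chi(x):=\exp(2\pi\sqrt{-1}\,x)$. The spectral measure of the field is the finite measure $\nu$ on $\bbt^2$ with
\[
R(u,v):=E[Z_{0,0}Z_{-u,v}]=\int\chi(ux+vy)\,\nu(dx,dy),\qquad u,v\in\bbz.
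\]
It is even, that is, invariant under $w\mapsto-w$, and every finite even measure arises in this way. We write $|\rho|$ for the total mass of a measure $\rho$.

Choose a Lebesgue null Borel set $\cN=-\cN$ carrying the singular parts of both marginals of $\nu$, and let
\[
\nu_*:=\nu|_{\cN^c\times\cN^c}.
\]
This measure does not depend on the choice of $\cN$. Its marginals are absolutely continuous, although $\nu_*$ itself may be singular.

Call a measure on $\bbt^2$ \emph{$M$-bounded} if both its marginals have densities at most $M$. Let $T_M=-T_M$ be the set on which both marginal densities of $\nu_*$ are at most $M$, and let $\nu^M$ be the restriction of $\nu_*$ to $T_M\times T_M$. Then $\nu^M$ is even and $M$-bounded, and $\nu^M\uparrow\nu_*$ as $M\to\infty$.

An \emph{arc} is the graph of a $C^1$ diffeomorphism between two open intervals of $\bbt$. We call a measure \emph{rectifiable} if it is carried by countably many arcs. Let $\cQ_n$ be the partition of $\bbt^2$ into the cells $[\frac kn,\frac{k+1}n)\times[\frac ln,\frac{l+1}n)$, and set
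\[
\Delta_n(\rho):=\sum_{Q\in\cQ_n}\rho(Q)\min\{1,n\rho(Q)\},\qquad
\cE_n(\rho):=n\sum_{Q\in\cQ_n}\rho(Q)^2.
\]
We call $\rho$ \emph{thick} if $\Delta_n(\rho)\to0$. Rectifiability and thickness both pass to smaller measures.

\medskip
\noindent{\bf Assumption 1:} $\nu_*=\nur+\nut$, where $\nur$ is rectifiable and $\nut$ is thick.
\medskip

Here are two ways to verify the assumption. \emph{Length} means one-dimensional Hausdorff measure. A set is \emph{purely unrectifiable} if it meets every $C^1$ curve in a set of length zero.

\begin{prop}\label{p:suff}
Each of the following implies Assumption 1.
\begin{enumerate}
\item[(a)] $\nu_*$ vanishes on every purely unrectifiable Borel set of finite length.
\item[(b)] $\sum_{|u|,|v|\le n}R(u,v)^2=o(n)$. In this case $\nu_*$ is thick.
\end{enumerate}
\end{prop}

Condition (a) holds, in particular, whenever $\nu$ has no singular continuous part.

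\begin{theorem}\label{t:main}
Under Assumption 1, $\mu_n$ converges weakly, almost surely, to a non-random symmetric probability measure $\mu$ with second moment $|\nu_*|$. If $\nu_*$ is $M$-bounded for some $M$, then $\mu$ is determined by its moments, and its $2m$-th moment is the number $\beta_{2m}$ in \eqref{e:beta}. In general, $\mu$ is the weak limit, as $M\to\infty$, of the laws corresponding to $\nu^M$.
\end{theorem}

We do not claim that Assumption 1 is necessary. It cannot be dropped, however, even if each row and each column of the field is an i.i.d.\ sequence. For $k\in\bbz^2$, let $|k|$ be the maximum norm.

\begin{theorem}\label{t:counter}
There is a centered stationary Gaussian field with $R(u,v)=R(v,u)$, $R(u,0)=\one(u=0)$ and
\begin{equation}\label{e:decay}
|R(k)|\le C|k|^{-1/2}(\log|k|)^{3/2},\qquad |k|\ge2,
\end{equation}
such that, almost surely, $\mu_n$ converges to the WSL along one deterministic subsequence, and to a non-random law with unbounded support along another.
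\end{theorem}

These results determine how far the summability hypothesis of \citet{CHS1} can be relaxed on the $\ell^p$ scale.

\begin{cor}\label{c:lp}
Let $1\le p<\infty$. Every centered stationary Gaussian field with $\sum_k|R(k)|^p<\infty$ has an LSD if and only if $p\le4$.
\end{cor}

\begin{proof}
If $p\le4$, then $R\in\ell^4$. For every $L$,
\[
\sum_{|k|\le n}R(k)^2\le\sum_{|k|\le L}R(k)^2+(2n+1)\Bigl(\sum_{|k|>L}R(k)^4\Bigr)^{1/2},
\]
so Proposition \ref{p:suff}(b) applies. On the other hand, \eqref{e:decay} implies that $R\in\ell^p$ for all $p>4$.
\end{proof}

The proof of Theorem \ref{t:main} runs as follows. Perturbation inequalities reduce the problem to an $M$-bounded $\nu$. Wick's formula then expresses the $2m$-th moment through integrals over $m$ points drawn from $\nu$, certain coordinates of which must agree, up to sign, to within $O(1/n)$. Each integral has a graph, in which the $m$ points are edges. An edge lying on no cycle sees the whole of $\nu$. An edge lying on a cycle sees only $\nur$, and at scale $1/n$ its arc can be replaced by a tangent line. What remains is the volume of a polytope, as in the Toeplitz computation of \citet{BDJ}, but now the polytope depends on the slopes at the $m$ points.

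\section{Some integrals over graphs}\label{sec:networks}

A \emph{network} consists of $m$ \emph{sites} and finitely many \emph{links}. A site $e$ carries two coordinates $w_e=(x_e,y_e)\in\bbt^2$ and an $M$-bounded measure $\nu_e$, where $M\ge1$. A link is a formal expression $\theta_r=\pm\zeta\pm\zeta'$ in two coordinates, which need not be distinct. For $w=(w_e)$, put $\Theta w:=(\theta_r(w))_r$. The integer matrix $\Theta$ acts on both $\bbt^{2m}$ and $\bbr^{2m}$.

The graph of the network has the $2m$ coordinates as vertices, and the sites and links as edges. We always require it to be connected. A site is a \emph{bridge} if deleting that edge disconnects the graph. Our object is
\[
I_n(\Phi):=n^{m-1}\int\Phi(n\Theta w)\prod_e\nu_e(dw_e),
\]
where each $\theta_r$ is represented in $(-1/2,1/2]$ before it is multiplied by $n$.

Fix a root vertex and a spanning tree containing all the sites. The tree contains $m-1$ links, called \emph{tree links}. The coordinate of a site that is nearer to the root in the tree is its \emph{entrance} $a$, and the other is its \emph{exit} $b$. Every site except the one containing the root is reached through a tree link ending at its entrance. Disintegrate $\nu_e=da\,\kappa_e(a,db)$, with $\kappa_e(a,\bbt)\le M$ for all $a$.

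For $\xi\in\bbt$ and $\tau\in\bbt^{m-1}$, define a measure $\Lambda^\tau_\xi$ on $\bbt^{2m}$ by moving away from the root:
\begin{itemize}
\item the root coordinate equals $\xi$;
\item given the entrance $a$ of a site $e$, its exit is drawn from $\kappa_e(a,\cdot)$;
\item the remaining entrances are fixed by requiring the tree links to take the values $\tau$.
\end{itemize}
Put $\Lambda^\tau:=\int\Lambda^\tau_\xi\,d\xi$. Since Lebesgue measure is invariant under translations and reflections,
\begin{equation}\label{e:disint}
\bigotimes_e\nu_e=\int_{\bbt^{m-1}}\Lambda^\tau\,d\tau.
\end{equation}
Moreover,
\begin{equation}\label{e:marg}
|\Lambda^\tau_\xi|\le M^m,\qquad\text{the $w_e$-marginal of $\Lambda^\tau$ is at most }M^{m-1}\nu_e.
\end{equation}
Indeed, each site met on the way from the root to $e$ multiplies the bound on the density of the next entrance by at most $M$, and integrating out any other site costs a factor of at most $M$. It follows also that $\Lambda^\tau$ does not depend on the versions of the kernels.

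\begin{lemma}\label{l:thick}
(a) For every site $e$, every value of $w_e$ and every coordinate cube $C$ of side $L$,
\[
P_n(w_e;C):=n^{m-1}\Bigl(\bigotimes_{e'\ne e}\nu_{e'}\Bigr)\{n\Theta w\in C\}\le(ML)^{m-1}.
\]
(b) If $e$ is not a bridge and $\Phi$ is a Schwartz function, then $I_n(\Phi)\to0$ along any sequence of $n$ along which $\Delta_n(\nu_e)\to0$.
\end{lemma}

\begin{proof}
For (a), root the tree at a coordinate of $e$, and integrate out the other sites starting from the leaves. The tree link leading to a site confines its entrance to a set of Lebesgue measure at most $L/n$. Each site therefore contributes at most $ML/n$.

By (a), $I_n(\one_C)\le M^m$ for all unit cubes $C$. So for (b) it suffices to treat $\Phi=\one_{C_L}$, where $C_L$ is a product of copies of $[-L,L]$. Below, $c$ denotes constants independent of $n$.

Replace $e$ by two sites $(x_e,x')$ and $(y',y_e)$, each carrying Lebesgue measure, where $x'$ and $y'$ occur in no link. As $e$ is not a bridge, this gives a connected network with $m+1$ sites. Part (a) for that network yields
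\[
\int_{\bbt^2}P_n(w_e;C_{L+2})\,dw_e\le c/n.
\]
If $w_e$ and $w_e'$ lie in the same cell of $\cQ_n$, then $P_n(w_e;C_L)\le P_n(w_e';C_{L+2})$. Hence
\[
\sum_{Q\in\cQ_n}\sup_QP_n(\cdot\,;C_L)\le cn.
\]
Let $0<\vep<1$. Use this bound on the cells with $\nu_e(Q)\le\vep/n$, and (a) on the others. This gives $I_n(\one_{C_L})\le c\vep+c\Delta_n(\nu_e)/\vep$, which proves (b).
\end{proof}

Now suppose that $\nu_e$ is rectifiable whenever $e$ is not a bridge. For such a site, enumerate arcs carrying $\nu_e$, and let $\lambda_e(w_e)$ be the slope $db/da$ at $w_e$ of the first arc containing that point. For a bridge, put $\lambda_e:=0$. Given $w$ and $t\in\bbr^{m-1}$, let $v_w(t)$ be the unique vector in $\bbr^{2m}$ such that
\begin{itemize}
\item its root coordinate is zero and its tree links take the values $t$;
\item at each site $e$, its exit coordinate is $\lambda_e(w_e)$ times its entrance coordinate.
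\end{itemize}
This vector is linear in $t$.

\begin{lemma}\label{l:limit}
If $\nu_e$ is rectifiable for every site that is not a bridge, then for every Schwartz function $\Phi$,
\[
\lim_{n\to\infty}I_n(\Phi)=\int\one(\Theta w=0)\int_{\bbr^{m-1}}\Phi\bigl(\Theta v_w(t)\bigr)\,dt\,\Lambda^0(dw).
\]
\end{lemma}

\begin{proof}
Both $I_n$ and the proposed limit are positive measures giving mass at most $M^m$ to each unit cube. We may therefore assume that $\Phi$ is a product of continuous compactly supported functions, one for each link. Define
\begin{align*}
J_n(\xi)&:=\int_{(-n/2,n/2]^{m-1}}\int\Phi(n\Theta w)\,\Lambda^{t/n}_\xi(dw)\,dt,\\
J(\xi)&:=\int_{\bbr^{m-1}}\int\one(\Theta w=0)\,\Phi\bigl(\Theta v_w(t)\bigr)\,\Lambda^0_\xi(dw)\,dt.
\end{align*}
By \eqref{e:disint}, $I_n(\Phi)=\int J_n$. We prove the stronger claim that $J_n\to J$ in $L^1(\bbt)$.

Only $t$ in a fixed compact set contribute to these integrals. By \eqref{e:marg}, the functions $J_n$ and $J$ are uniformly bounded. They are linear in each $\nu_e$, the slope functions being held fixed. Applying \eqref{e:marg} to the variation of a difference of measures gives the following.
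\begin{equation}\label{e:tv}
\parbox{0.82\textwidth}{Replacing $\nu_e$ by an $M$-bounded $\nu_e'$ changes $J_n$ and $J$ by at most $c\|\nu_e-\nu_e'\|_{\rm TV}$ in $L^1$, with $c$ independent of $n$.}
\end{equation}
Call a site a \emph{stub} if its exit occurs in no link. We use induction on the number of bridges that are not stubs, for all $M$ at once.

\smallskip
\noindent{\bf Case 1: every bridge is a stub.} At a stub only the entrance marginal matters, so we may move its measure to the diagonal of $\bbt^2$. All the measures are then rectifiable. By linearity and \eqref{e:tv}, we may assume that each lies on a single arc:
\[
\kappa_e(a,\cdot)=g_e(a)\delta_{\psi_e(a)},\qquad 0\le g_e\le M\min\{1,|\psi_e'|\}.
\]
By \eqref{e:tv} again, we may assume that $g_e$ is continuous, with compact support in the domain of $\psi_e$. Extend $\psi_e$ from a neighbourhood of this support to a $C^1$ map of $\bbt$. Then
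\[
\Lambda^\tau_\xi=g(\xi,\tau)\,\delta_{w(\xi,\tau)},
\]
where $g$ is continuous and $w$ is $C^1$.

Fix $t$ and $\xi$ with $g(\xi,0)>0$, and write $w^0=w(\xi,0)$. If $\Theta w^0\ne0$, then $n\Theta w(\xi,t/n)$ eventually leaves the support of $\Phi$. If $\Theta w^0=0$, then the chain rule gives
\[
n\Theta w(\xi,t/n)\longrightarrow\Theta\,\partial_\tau w(\xi,0)\,t=\Theta v_{w^0}(t).
\]
For the equality, note that $\partial_\tau w(\xi,0)t$ and $v_{w^0}(t)$ can differ only at exits of stubs, which $\Theta$ ignores. If $g(\xi,0)=0$, the integrand tends to zero by continuity of $g$. Bounded convergence proves the claim.

\smallskip
\noindent{\bf Case 2: some bridge $e$ is not a stub.} Deleting $e$ leaves a near component, containing the root and the entrance $a$, and a far component, containing the exit $b$. Make each into a network by attaching a stub at $a$ and at $b$, respectively. Root the far network at $b$, and give its new stub Lebesgue measure. No cycle passes through $e$, so each of the other sites is a bridge in its new network exactly when it was one before. Both networks have fewer bridges that are not stubs.

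Let $J_n^{\rm far}$ and $J^{\rm far}$ be the functions of the far network, and put
\[
f_n(a):=\int J_n^{\rm far}(b)\,\kappa_e(a,db),\qquad f(a):=\int J^{\rm far}(b)\,\kappa_e(a,db).
\]
These are uniformly bounded, and the induction hypothesis gives
\[
\|f_n-f\|_1\le M\|J_n^{\rm far}-J^{\rm far}\|_1\longrightarrow0.
\]
By linearity we may take the factors of $\Phi$ to be non-negative, so that $f_n,f\ge0$.

No link joins the two components. Hence $J_n$ is the corresponding function of the near network, with entrance density $f_n$ at its new stub. Since $\lambda_e=0$, the $b$-coordinate of $v_w(t)$ vanishes. Thus $J$ is, in the same way, the limiting function of the near network with density $f$. Replace $f_n$ by $f$ using \eqref{e:tv}, and apply the induction hypothesis to the near network.
\end{proof}

\section{Proof of the main result}\label{sec:proof}

Write $\|\cdot\|_p$ for the Schatten norms of a matrix, $W_p$ for the Wasserstein distances and $d$ for the bounded Lipschitz distance, so that $d\le W_1\le W_2$. If $A,B$ are symmetric $n\times n$ matrices and $\mu_A,\mu_B$ are the ESDs of $A/\sqrt n$ and $B/\sqrt n$, then the Lidskii and Hoffman--Wielandt inequalities \citep{Bha} give
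\begin{equation}\label{e:HW}
W_1(\mu_A,\mu_B)\le n^{-3/2}\|A-B\|_1,\qquad W_2(\mu_A,\mu_B)\le n^{-1}\|A-B\|_2.
\end{equation}
We also use the multiparameter ergodic theorem \citep[Chapter 6]{Kre}: the averages of an integrable stationary field over $\{1,\dots,n\}^2$ converge almost surely and in $L^1$. For a stationary Gaussian field $Y$ and sets $\Gamma_n\subset\{1,\dots,n\}^2$, this and the Cauchy--Schwarz inequality give
\begin{equation}\label{e:few}
\limsup_n n^{-2}\sum_{(i,j)\in\Gamma_n}Y_{i,j}^2\le C_Y\limsup_n\bigl(n^{-2}\#\Gamma_n\bigr)^{1/2}\quad\text{a.s.},
\end{equation}
where $C_Y^2:=\lim n^{-2}\sum_{i,j\le n}Y_{i,j}^4$ is almost surely finite.

For a function $K:\bbr^2\to[0,1]$ vanishing outside $(0,1)^2$, define
\begin{equation}\label{e:AK}
U_n^K:=\bigl(K(i/n,j/n)Z_{i,j}\bigr)_{1\le i,j\le n},\qquad A_n^K:=U_n^K+(U_n^K)^T.
\end{equation}
Let $\hat\mu_n^K$ be the expected ESD of $A_n^K/\sqrt n$. Put
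\[
D:=\{(s,t):0<s<t<1\}.
\]
The matrices $A_n$ and $A_n^{\one_D}$ differ in $O(n)$ entries. By \eqref{e:HW} and \eqref{e:few}, the distance between their ESDs tends to zero almost surely. From now on we therefore take $A_n=A_n^{\one_D}$, and write $\hat\mu_n$ for $\hat\mu_n^{\one_D}$.

The first lemma removes $\nu-\nu_*$.

\begin{lemma}\label{l:null}
If one of the marginals of $\nu$ is singular, then $n^{-3/2}\|A_n\|_1\to0$ almost surely.
\end{lemma}

\begin{proof}
We treat the case where the first marginal $\rho$ is singular; the other is the same with rows and columns exchanged. Fix $\vep>0$. Trigonometric polynomials are dense in $L^2(\rho+\Leb)$. Approximating the indicator of a null set carrying $\rho$, we find $P(x)=\sum_{|k|\le L}c_k\chi(kx)$ with
\[
\int|1-P|^2\,d\rho\le\vep^2,\qquad\sum_k|c_k|^2\le\vep^2.
\]
The field $Z'_{i,j}:=\sum_kc_kZ_{i+k,j}$ satisfies $E|Z_{0,0}-Z'_{0,0}|^2\le\vep^2$.

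Let $Y_n$ and $Y_n'$ be the full $n\times n$ matrices $(Z_{i,j})$ and $(Z'_{i,j})$. Then $Y_n'=C_n\tilde Y_n$, where $\tilde Y_n$ is an $(n+2L)\times n$ block of $Z$ and $\|C_n\|_2\le\vep\sqrt n$. Hence
\[
\|Y_n\|_1\le\vep\sqrt n\,\|\tilde Y_n\|_2+\sqrt n\,\|Y_n-Y_n'\|_2.
\]
The ergodic theorem gives
\[
E\bigl[\limsup_n n^{-3/2}\|Y_n\|_1\bigr]\le\vep(|\nu|^{1/2}+1).
\]
Since $\vep$ is arbitrary, $n^{-3/2}\|Y_n\|_1\to0$ almost surely.

Divide $(0,1]^2$ into $k^2$ equal squares, and let $D_k$ be the union of those contained in $D$. The matrix $U_n^{\one_{D_k}}$ is a sum of at most $k^2$ blocks of $Y_n$, so its trace norm is at most $k^2\|Y_n\|_1$. The remaining entries of $U_n^{\one_D}$ occupy a set of asymptotic density $\Leb(D\setminus D_k)$, which tends to zero as $k\to\infty$. Apply \eqref{e:few} and $\|\cdot\|_1\le\sqrt n\|\cdot\|_2$ to these entries.
\end{proof}

\begin{lemma}\label{l:conc}
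Suppose that $\nu$ is $M$-bounded.
\begin{enumerate}
\item[(a)] For all $K$, $m$ and $n$, $\int x^{2m}\,d\hat\mu_n^K\le(2m-1)!!\,(4M)^m$.
\item[(b)] If $\hat\mu_n$ converges weakly along a sequence, then $\mu_n$ converges almost surely to the same limit along that sequence.
\end{enumerate}
\end{lemma}

\begin{proof}
The covariance matrix of any row or column of the field has operator norm at most $M$. So for a unit vector $v$, both $E|U_n^Kv|^2$ and $E|(U_n^K)^Tv|^2$ are at most $nM$. It follows that $E[(A_n^K)^2]$ has operator norm at most $4nM$. The noncommutative Khintchine inequality of \citet{Buc} states that
\[
E\Tr X^{2m}\le(2m-1)!!\,\Tr\bigl[(EX^2)^m\bigr]
\]
for every symmetric $X$ with centered jointly Gaussian entries. This gives (a).

Applying the Cauchy--Schwarz inequality to the sum over rows shows that the covariance matrix of $(Z_{i,j})_{i,j\le n}$ has operator norm at most $nM$. If $f$ is $1$-Lipschitz, then by \eqref{e:HW}, $\int f\,d\mu_n$ is a $(2/n)$-Lipschitz function of these variables. Gaussian concentration gives
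\[
P\Bigl(\Bigl|\int f\,d\mu_n-\int f\,d\hat\mu_n\Bigr|>\vep\Bigr)\le2\exp\bigl(-n\vep^2/(8M)\bigr).
\]
The Borel--Cantelli lemma, applied to a countable convergence determining family of such $f$, proves (b).
\end{proof}

We now define the limiting moments. Let $\pi$ be a pair partition of $\{1,\dots,2m\}$, and let $\alpha\in\{+,-\}^{2m}$. With indices read modulo $2m$, put
\[
(p_l,q_l):=\begin{cases}(l-1,l),&\alpha_l=+,\\(l,l-1),&\alpha_l=-.\end{cases}
\]
Take the pairs $e=\{k<l\}$ of $\pi$ as sites, and define links $\theta_1,\dots,\theta_{2m}$ by the formal identity
\begin{equation}\label{e:links}
\sum_{r=1}^{2m}s_r\theta_r=\sum_{e=\{k<l\}\in\pi}\bigl[(s_{p_k}-s_{p_l})x_e-(s_{q_k}-s_{q_l})y_e\bigr].
\end{equation}
Each index occurs exactly twice among the $p_l$ and $q_l$. Thus $\theta_r$ is a link, joining the site containing $r$ to the site containing $r+1$, and the network is connected. As root, take the coordinate that position $1$ contributes to $\theta_{2m}$, and fix a spanning tree as in Section \ref{sec:networks}.

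Give the bridges the measure $\nu_*$ and all other sites the measure $\nur$. Denote the resulting measure $\Lambda^0$ by $\Lambda_{\pi,\alpha}$. Listing the tree links first, we have
\[
\Theta v_w(t)=(t,B_wt)
\]
for an $(m+1)\times(m-1)$ matrix $B_w$ determined by the slopes at $w$. With the same ordering of indices, associate to $u\in\bbr^{m+1}$ the vector $s=(-B_w^Tu,u)$, and put
\[
V_{\pi,\alpha}(w):=\Leb\bigl\{u\in\bbr^{m+1}:(s_{p_l},s_{q_l})\in D\text{ for all }l\bigr\}\in[0,1].
\]
Finally, define
\begin{equation}\label{e:beta}
\beta_{2m}:=\sum_{\pi,\alpha}\int\one(\Theta w=0)\,V_{\pi,\alpha}(w)\,\Lambda_{\pi,\alpha}(dw).
\end{equation}
The next result shows, in particular, that under Assumption 1 this number does not depend on the choices made.

\begin{prop}\label{p:moments}
Let $\nu$ be $M$-bounded, so that $\nu=\nu_*$.
\begin{enumerate}
\item[(a)] Under Assumption 1, $\int x^{2m}\,d\hat\mu_n\to\beta_{2m}$ for all $m\ge1$.
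\item[(b)] Without Assumption 1, the same holds along any sequence along which $\Delta_n(\nu)\to0$, with $\nur$ replaced by $0$ in \eqref{e:beta}.
\end{enumerate}
\end{prop}

\begin{proof}
First let $K$ be smooth, with compact support in $D$. Put
\[
F_\alpha(s):=\prod_{l=1}^{2m}K(s_{p_l},s_{q_l}),\qquad\widehat F_\alpha(\theta):=\int_{\bbr^{2m}}F_\alpha(s)\chi(s\cdot\theta)\,ds.
\]
We have $E[Z_{i,j}Z_{k,l}]=\int\chi((i-k)x-(j-l)y)\,d\nu$. So Wick's formula and \eqref{e:links} give
\[
\int x^{2m}\,d\hat\mu_n^K=n^{-m-1}\sum_{\pi,\alpha}\int\sum_{i\in\bbz^{2m}}F_\alpha(i/n)\,\chi(i\cdot\Theta w)\,\nu^{\otimes m}(dw).
\]
By Poisson summation, the inner sum is $n^{2m}\sum_{k\in\bbz^{2m}}\widehat F_\alpha(n(\Theta w+k))$. Since $\widehat F_\alpha$ is a Schwartz function, the terms with $k\ne0$ contribute less than any negative power of $n$, uniformly in $w$. Therefore
\[
\int x^{2m}\,d\hat\mu_n^K=\sum_{\pi,\alpha}I_n(\widehat F_\alpha)+o(1),
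\]
where every site carries $\nu$.

At each site that is not a bridge, expand $\nu=\nur+\nut$. In case (b), take $\nur=0$ and $\nut=\nu$, and restrict $n$ to the given sequence. By Lemma \ref{l:thick}, every term in which such a site carries $\nut$ tends to zero. Lemma \ref{l:limit} applies to the remaining term. By Fourier inversion,
\[
\int_{\bbr^{m-1}}\widehat F_\alpha(t,B_wt)\,dt=\int_{\bbr^{m+1}}F_\alpha(-B_w^Tu,u)\,du=:V^K_{\pi,\alpha}(w).
\]
So the $2m$-th moment of $\hat\mu_n^K$ converges to \eqref{e:beta} with $V^K_{\pi,\alpha}$ in place of $V_{\pi,\alpha}$.

Since $D$ is open, we can let $K$ increase to $\one_D$ everywhere. Then $V^K_{\pi,\alpha}\uparrow V_{\pi,\alpha}$, and these limits increase to $\beta_{2m}$. Also, by \eqref{e:HW} and the Riemann integrability of $\one_D$,
\[
\limsup_nW_2(\hat\mu_n,\hat\mu_n^K)^2\le4|\nu|\int(\one_D-K)^2\longrightarrow0.
\]
By Lemma \ref{l:conc}(a) and the Cauchy--Schwarz inequality, the $2m$-th moments of $\hat\mu_n$ and $\hat\mu_n^K$ differ by at most $c(m,M)\,W_2(\hat\mu_n,\hat\mu_n^K)$. The proposition follows.
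\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Each $\nu^M$ satisfies Assumption 1. For the field with this spectral measure, the odd moments of the expected ESD vanish, and the even moments converge by Proposition \ref{p:moments}. By Lemma \ref{l:conc}(a), the limits satisfy Carleman's condition. They therefore determine a symmetric law $\mu^M$, and by Lemma \ref{l:conc}(b) the ESD of this field converges almost surely to $\mu^M$. Computing $E\Tr A_n^2$ shows that the second moment of $\mu^M$ is $|\nu^M|$.

A sum of independent fields has the sum of their spectral measures as its spectral measure. Hence \eqref{e:HW} and the lower semicontinuity of $W_2$ give
\[
W_2(\mu^M,\mu^{M'})\le2|\nu^{M'}-\nu^M|^{1/2},\qquad M\le M'.
\]
Thus $\mu^M$ converges in $W_2$ to a symmetric law $\mu$ with second moment $|\nu_*|$.

Now realize $Z$ as a sum of four independent fields with spectral measures
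\[
\nu^M,\qquad\nu_*-\nu^M,\qquad\nu|_{\cN\times\bbt},\qquad\nu|_{\cN^c\times\cN}.
\]
By Lemma \ref{l:null} and \eqref{e:HW}, the last two do not affect the ESD in the limit. The effect of the second is controlled by \eqref{e:HW} and the ergodic theorem. We obtain
\[
E\bigl[\limsup_nd(\mu_n,\mu)\bigr]\le2|\nu_*-\nu^M|^{1/2}+W_2(\mu^M,\mu).
\]
The left side depends only on the law of $Z$, and the right side tends to zero as $M\to\infty$. So $\mu_n\to\mu$ almost surely. If $\nu_*$ is $M$-bounded, then $\mu=\mu^M$, which gives the assertion about moments.
\end{proof}

\section{Stieltjes transform}\label{sec:stieltjes}

When $\nur=0$, only non-crossing pairings survive in \eqref{e:beta}, and the limit is described by a Dyson equation. Write
\[
\nu_*(dx,dy)=dx\,\kappa(x,dy)=dy\,\kappa'(y,dx).
\]
For bounded $h$ on $\Omega:=[0,1]\times\bbt$, set
\[
(Sh)(s,x):=\int_0^1\int_\bbt h(t,y)\bigl[\one_D(s,t)\kappa(x,dy)+\one_D(t,s)\kappa'(x,dy)\bigr]dt.
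\]
The operator $S:L^\infty(\Omega)\to L^1(\Omega)$ preserves positivity, and is symmetric in the sense that $\int g\,Sh=\int h\,Sg$.

\begin{theorem}\label{t:dyson}
Suppose that $\nu_*$ is thick. For $\im z>0$, the equation
\begin{equation}\label{e:dyson}
zh=1+h\,Sh
\end{equation}
has a unique solution $h\in L^\infty(\Omega)$ with $\im h\le0$, and
\[
\int\frac{\mu(dx)}{z-x}=\int_\Omega h.
\]
\end{theorem}

\begin{lemma}\label{l:tree}
Let $\nu_*$ be $M$-bounded, and compute \eqref{e:beta} with $\nur$ replaced by $0$. Then $\beta_{2m}=\int_\Omega H_m$, where
\[
H_0=1,\qquad H_m=\sum_{k=1}^mH_{m-k}\,SH_{k-1}.
\]
Moreover, $0\le H_m\le(8M)^m$.
\end{lemma}

\begin{proof}
In \eqref{e:links}, each coordinate occurs twice, with opposite signs. So the links form disjoint cycles, and the sum of the $\theta_r$ along each cycle vanishes identically. Contract each cycle to a point. The resulting graph has as vertices the classes of $\bbz/2m\bbz$ under the identifications $p_k\sim p_l$ and $q_k\sim q_l$, $\{k,l\}\in\pi$. The site $\{k,l\}$ is an edge, which we direct from $p_k$ to $q_k$. The closed walk $0,1,\dots,2m$ traverses each edge twice.

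A term contributes only if all sites are bridges, that is, if this graph is a tree. The walk is then the contour of the tree. Thus $\pi$ is non-crossing and $\alpha_k=-\alpha_l$ on every pair, and the contributing terms correspond bijectively to rooted plane trees with $m$ directed edges.

In this case the spanning tree omits exactly one link from each of the $m+1$ cycles. That link is minus the sum of the others on its cycle. Hence $\Theta w=0$ holds $\Lambda_{\pi,\alpha}$-almost everywhere, and $s=(-B_w^Tu,u)$ is constant on each cycle. Since $\nu_*$ is even, we may replace $w_e$ by $-w_e$ whenever $e=\{k<l\}$ has $\alpha_k=-$. All links then become differences, so the coordinates on each cycle have a common value.

The term is therefore an integral over one label $(s,x)\in\Omega$ for each vertex of the tree. The root label has Lebesgue measure. An edge directed away from the root carries the kernel $\one_D(s,t)\,dt\,\kappa(x,dy)$, and an edge directed towards it carries $\one_D(t,s)\,dt\,\kappa'(x,dy)$. Summing over directions puts $S$ on every edge. Splitting off the first subtree of the root gives the recursion. The bound holds because $S1\le2M$ and there are at most $4^m$ rooted plane trees with $m$ edges.
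\end{proof}

\begin{proof}[Proof of Theorem \ref{t:dyson}]
Put $\eta:=\im z$. We first prove a stability estimate. Let $S=S'+S''$, where $S'$ and $S''$ are positive symmetric kernels. Let $h$ and $h'$ be solutions of the stated kind for $S$ and $S'$. Both have modulus at most $1/\eta$. Put
\[
u:=-\im h,\qquad u':=-\im h',\qquad g:=\sqrt{uu'},\qquad f:=|h-h'|.
\]
Taking imaginary parts in $1/h=z-Sh$ gives $u/|h|^2=\eta+Su$, and similarly for $h'$. By the Cauchy--Schwarz inequality, $g/|hh'|\ge\eta+S'g$. Since $h-h'=hh'(S'(h-h')+S''h)$, it follows that
\[
f\,(\eta+S'g)\le g\,(S'f+S''|h|).
\]
On integration, the terms containing $S'$ cancel by symmetry. Hence
\begin{equation}\label{e:stab}
\int_\Omega|h-h'|\le\eta^{-3}\int_\Omega S''1.
\end{equation}
Taking $S''=0$ proves uniqueness.

Suppose next that $\nu_*$ is $M$-bounded. The iterates $h_0=0$, $h_{k+1}=1/(z-Sh_k)$ are analytic $L^\infty$-valued functions of $z$, with $\im h_k\le0$ and $|h_k|\le1/\eta$. The iteration is a contraction when $\eta^2>2M$. By Vitali's theorem, it converges on the whole upper half plane to an analytic solution. For large imaginary $z$, the series $\sum_mH_mz^{-2m-1}$ is also a solution with negative imaginary part, so the two agree. By Lemma \ref{l:tree} and analytic continuation, $\int h$ is the Stieltjes transform of $\mu$.

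In general, let $S^M$ and $h^M$ correspond to $\nu^M$. By \eqref{e:stab}, $h^M$ converges in $L^1$ to some $h$ with $\im h\le0$ and $|h|\le1/\eta$. Also,
\[
\int|S^Mh^M-Sh|\le\eta^{-1}\int(S-S^M)1+\int|h^M-h|\,S1\longrightarrow0
\]
by dominated convergence. Thus $h$ solves \eqref{e:dyson}, and the formula for the Stieltjes transform follows from $\mu^M\to\mu$.
\end{proof}

\begin{remark}
If $R(u,v)=R(v,u)$, then $\kappa=\kappa'$, and the solution just constructed does not depend on $s$. If $\nu$ also has a density $f$, then \eqref{e:dyson} reads $zh(x)=1+h(x)\int h(y)f(x,y)\,dy$. This is the equation of \citet{CHS1} and \citet{PP}.
\end{remark}

\section{Unbounded support and failure of convergence}\label{sec:failure}

We begin with a lower bound on moments. It uses the passage to Fourier bases that is familiar from \citet{HLN}. The Fej\'er kernel $\varphi_N(x):=N^{-1}|\sum_{j=1}^N\chi(jx)|^2$ satisfies
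\begin{equation}\label{e:fejer}
\varphi_N(x)\ge N/3\qquad\text{for }|x|\le1/(2N).
\end{equation}

\begin{lemma}\label{l:lower}
Let $\nu$ be $M$-bounded, and put $N:=\lfloor(n-1)/2\rfloor$. If $\cE_N(\nu)$ is bounded away from zero along a sequence of $n$, then every weak limit point of $\hat\mu_n$ along that sequence has unbounded support.
\end{lemma}

\begin{proof}
The matrix $Y:=(Z_{i,N+j})_{1\le i,j\le N}$ is a submatrix of $A_n$. For a cell $Q\in\cQ_N$ with centre $(x_Q,y_Q)$, put
\[
Y_Q:=N^{-1}\sum_{i,j=1}^NZ_{i,N+j}\,\chi(-ix_Q+jy_Q).
\]
These are the entries of $Y$ with respect to two orthonormal bases. For $p\ge2$, the Schatten $p$-norm dominates the $\ell^p$-norm of the entries, so
\[
\Tr A_n^{2m}\ge\|Y\|_{2m}^{2m}\ge\sum_Q|Y_Q|^{2m}.
\]
By \eqref{e:fejer},
\[
E|Y_Q|^2=\int\varphi_N(x-x_Q)\varphi_N(y-y_Q)\,d\nu\ge N^2\nu(Q)/9.
\]
The real or the imaginary part of $Y_Q$ has at least half this variance. Hence $E|Y_Q|^{2m}\ge m!\,(N^2\nu(Q)/18)^m$. Summing over $Q$ and applying Jensen's inequality, we get
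\begin{align*}
\int x^{2m}\,d\hat\mu_n&\ge\frac{m!}{18^m}\Bigl(\frac Nn\Bigr)^{m+1}\sum_Q\nu(Q)\bigl(N\nu(Q)\bigr)^{m-1}\\
&\ge\frac{m!}{18^m}\Bigl(\frac Nn\Bigr)^{m+1}|\nu|\Bigl(\frac{\cE_N(\nu)}{|\nu|}\Bigr)^{m-1}.
\end{align*}
By Lemma \ref{l:conc}(a), moments pass to weak limits. The $2m$-th moment of a limit point is therefore at least $c^mm!$ for some $c>0$, which rules out bounded support.
\end{proof}

\begin{prop}\label{p:support}
Under Assumption 1, if $\nur\ne0$, then $\mu$ has unbounded support.
\end{prop}

\begin{proof}
For large $M$, the measure $\nu^M$ gives mass $a>0$ to a compact piece of an arc. That piece meets at most $CN$ cells of $\cQ_N$, so $\cE_N(\nu^M)\ge a^2/C$. By Lemma \ref{l:lower}, $\mu^M$ has unbounded support.

Let $f(x):=(|x|-t)_+$, where $t>0$. The map $A\mapsto\Tr f(A)$ is convex, so adding an independent centered matrix cannot decrease its expectation. Hence $\int f\,d\mu^{M'}\ge\int f\,d\mu^M>0$ for $M'\ge M$. Letting $M'\to\infty$ gives $\int f\,d\mu>0$ for every $t$.
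\end{proof}

For Theorem \ref{t:counter}, we build a measure that looks thick at some scales and one-dimensional at others. The decay of its Fourier coefficients comes from random translations in a Cantor construction, a device used by \citet{LP}.

\begin{proof}[Proof of Theorem \ref{t:counter}]
Put $N_j:=(j!)^2$. At stage $j$ we select $N_j$ cells of $\cQ_{N_j}$, one in each row and each column, and let $\rho_j$ be the uniform probability measure on their union. At stage $1$ the only cell is $\bbt^2$. For $j\ge2$, divide each cell selected at stage $j-1$ into a $j^2\times j^2$ array, and select the subcells in positions
\[
\bigl(aj+b,\ (bj+a+\omega)\bmod j^2\bigr),\qquad0\le a,b<j.
\]
Here $\omega$ is uniform on $\{0,\dots,j^2-1\}$, and is chosen independently for each cell and stage.

Each $\rho_j$ has uniform marginals, and later stages preserve the masses of the cells of $\cQ_{N_j}$. So $\rho_j$ converges weakly to a measure $\rho$ with uniform marginals. Grid lines are $\rho$-null, and $\rho$ agrees with $\rho_j$ on $\cQ_{N_j}$. In particular,
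\begin{equation}\label{e:scale1}
\cE_{N_j}(\rho)=1.
\end{equation}
Put $N_j':=N_j/j$. For fixed $a$, the second coordinates of the selected positions form a full residue class modulo $j$. Thus each cell of $\cQ_{N_j'}$ contains at most one cell selected at stage $j$, and
\begin{equation}\label{e:scale2}
\rho(Q)\le\frac1{jN_j'},\qquad Q\in\cQ_{N_j'}.
\end{equation}

Let $k\in\bbz^2\setminus\{0\}$. The $k$-th Fourier coefficient of the uniform probability measure on a cell of side $1/N$ has modulus at most $\min\{1,N/|k|\}$. Each subcell is selected with probability $j^{-2}$. Hence, given stage $j-1$, the difference $\hat\rho_j(k)-\hat\rho_{j-1}(k)$ is a sum of $N_{j-1}$ independent centered terms, each of modulus at most $2N_{j-1}^{-1}\min\{1,N_j/|k|\}$. Apply Hoeffding's inequality and a union bound over $j\ge2$ and $k\ne0$. For a large constant $C$, we find a realization such that, for all these $j$ and $k$,
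\[
|\hat\rho_j(k)-\hat\rho_{j-1}(k)|\le Cj\,\min\bigl\{N_j^{-1/2},N_j^{1/2}/|k|\bigr\}\sqrt{\log(j|k|)}.
\]
Fix this realization. For $|k|\ge2$, choose $J$ with $N_{J-1}\le|k|<N_J$. Then $J=O(\log|k|)$, and the minimum above is at most $2^{1-|j-J|}|k|^{-1/2}$. As $\hat\rho_1(k)=0$, summing over $j$ gives
\[
|\hat\rho(k)|=O\bigl(|k|^{-1/2}(\log|k|)^{3/2}\bigr).
\]

Let $\nu$ be the average of the images of $\rho$ under the four maps $(x,y)\mapsto\pm(x,y)$ and $(x,y)\mapsto\pm(y,x)$. This is an even probability measure with uniform marginals, and its Fourier coefficients have all the properties required of $R$.

The bound \eqref{e:scale2} also holds for $\nu$, so $\Delta_{N_j'}(\nu)\le1/j$. Since the marginals are uniform, $S1=1$, and the functions $H_m$ of Lemma \ref{l:tree} are the Catalan numbers. By Proposition \ref{p:moments}(b) and Lemma \ref{l:conc}(b), $\mu_n$ converges almost surely to the WSL along $n=N_j'$.

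On the other hand, $\nu\ge\rho/4$, so \eqref{e:scale1} gives $\cE_{N_j}(\nu)\ge1/16$. By tightness, $\hat\mu_n$ converges along a subsequence of $n=2N_j+1$. The limit has unbounded support by Lemma \ref{l:lower}, and Lemma \ref{l:conc}(b) gives almost sure convergence of $\mu_n$ along this subsequence.
\end{proof}

\section{Special cases and examples}\label{sec:examples}

We use the following facts about sets and measures in the plane; see \citet[Chapters 6, 15 and 18]{Mat}. The first two are local, and so hold on $\bbt^2$ as well.
\begin{enumerate}
\item[(G1)] A Borel set of finite length is the union of a purely unrectifiable Borel set and a set covered by countably many $C^1$ curves.
\item[(G2)] For a finite measure $\rho$ and $\vep>0$, the set of points $w$ with $\limsup_{r\to0}\rho(B(w,r))/r>\vep$ has finite length.
\item[(G3)] (Besicovitch's projection theorem.) A purely unrectifiable Borel set of finite length has a Lebesgue null orthogonal projection in almost every direction.
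\end{enumerate}

\begin{proof}[Proof of Proposition \ref{p:suff}]
(a) Choose a countable union of arcs of maximal $\nu_*$-measure. Let $\nur$ be the restriction of $\nu_*$ to this union, and let $\nut:=\nu_*-\nur$. Then $\nut$ vanishes on every arc.

Consider a $C^1$ curve $(\gamma_1,\gamma_2)$. By Sard's theorem, the part on which $\gamma_1'=0$ has a null projection on the first axis, and the part on which $\gamma_2'=0$ has a null projection on the second. Both parts are $\nu_*$-null. The rest is covered by countably many arcs. So $\nut$ vanishes on every $C^1$ curve.

By (G1) and the hypothesis, $\nut$ vanishes on every Borel set of finite length. By (G2), $\nut(B(w,r))/r\to0$ for $\nut$-almost every $w$. Dominated convergence now gives $\Delta_n(\nut)\to0$.

(b) The Fourier coefficients of $\varphi_n$ lie in $[0,1]$ and vanish outside $[-n,n]$. By \eqref{e:fejer}, for $N\in\{2n,2n+1\}$,
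\begin{align*}
\sum_{|u|,|v|\le n}R(u,v)^2&\ge\iint\varphi_n(x-x')\varphi_n(y-y')\,\nu(dx,dy)\,\nu(dx',dy')\\
&\ge\frac{n^2}9\sum_{Q\in\cQ_N}\nu(Q)^2.
\end{align*}
Hence $\Delta_N(\nu_*)\le\cE_N(\nu)\to0$.
\end{proof}

The projection theorem shows that the failure in Theorem \ref{t:counter} requires an exceptional alignment between the field and the rows of the matrix.

\begin{theorem}\label{t:rotation}
Let $(Y(z):z\in\bbr^2)$ be a centered stationary Gaussian field with continuous covariance. For almost every rotation $O$ of the plane, the field $Z_{i,j}:=Y(O(i,j))$ satisfies Assumption 1, and hence has an LSD. If $Y$ is isotropic, this holds for every rotation.
\end{theorem}

\begin{proof}
By Bochner's theorem, $E[Y(0)Y(z)]=\int\chi(z\cdot\omega)\,\gamma(d\omega)$ for a finite measure $\gamma$ on $\bbr^2$. Let $o_1,o_2$ be the columns of $O$. Then $\nu$ is the image of $\gamma$ under the local isometry
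\[
\Psi(\omega):=(-\omega\cdot o_1,\ \omega\cdot o_2)\bmod\bbz^2.
\]
Among countable unions of purely unrectifiable Borel sets of finite length, choose one, $P$, of maximal $\gamma$-measure. By (G3), for almost every $O$ the set $\Psi(P)$ lies in $\cN'\times\bbt$ for some Lebesgue null Borel set $\cN'$.

For such an $O$, the measure $\nu_*$ vanishes on $\cN'\times\bbt$, and is therefore dominated by the image of $\gamma|_{P^c}$. The preimage under $\Psi$ of a purely unrectifiable Borel set of finite length is a countable union of such sets. By maximality of $P$, it is null for $\gamma|_{P^c}$. So Proposition \ref{p:suff}(a) applies. If $Y$ is isotropic, then $\nu$ does not depend on $O$.
\end{proof}

We now return to the examples of Section \ref{sec:intro}.

\noindent{\bf Example 1.} Here $\nu$ is the image in $\bbt^2$ of the uniform probability measure on a circle. Its marginals are absolutely continuous, and $\nu=\nu_*=\nur$. The LSD exists and has variance one. By Proposition \ref{p:support}, its support is unbounded.

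\noindent{\bf Example 2.} Here $\nu$ is the image of the spectral measure $\sigma$ of $G$ under $t\mapsto(at,bt)$. The measure $\nu_*$ is the image of the absolutely continuous part $\sigma_{\rm ac}$, and is rectifiable. So the LSD exists for every $\sigma$ and has variance $|\sigma_{\rm ac}|$. It is $\delta_0$ if $\sigma$ is singular, and has unbounded support otherwise.

\noindent{\bf Example 3.} The marginals are uniform, and complementing all digits shows that $\nu$ is even. It is singular by the law of large numbers. Each cell of $\cQ_{2^k}$ has mass at most $(p/2)^k$. If $2^k\le n<2^{k+1}$, a cell of $\cQ_n$ meets at most four of these cells, so $\Delta_n(\nu)\le8p^k\to0$. Since $S1=1$, Lemma \ref{l:tree} shows that the LSD is the WSL, although $\nu$ has no absolutely continuous part.

\section{An extension of Theorem \ref{t:main}}\label{sec:ext}

The triangle can be replaced by other regions.

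\begin{theorem}\label{t:ext}
Let $D\subset(0,1)^2$ be an open set with Lebesgue null boundary, and let $\mu_n$ be the ESD of $A_n^{\one_D}/\sqrt n$, as defined in \eqref{e:AK}. Then Theorems \ref{t:main}, \ref{t:dyson} and \ref{t:rotation} hold under their respective hypotheses, except for the stated value of the second moment.
\end{theorem}

\begin{proof}
Apart from the computation of $E\Tr A_n^2$, the arguments for $A_n^{\one_D}$ in Sections \ref{sec:proof} and \ref{sec:stieltjes} use only that $D$ is open and that $\one_D$ is Riemann integrable. Assumption 1 does not involve $D$.
\end{proof}

For $D=(0,1)^2$, the matrix $A_n^{\one_D}$ agrees with $(Z_{i,j}+Z_{j,i})_{1\le i,j\le n}$ outside its last row and column. Theorem \ref{t:ext} therefore extends the convergence theorem of \citet{CHS2} to every spectral measure satisfying Assumption 1, and strengthens it to almost sure convergence.

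\end{document}
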